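\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\cale}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabular}{lp{0.8\columnwidth}}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
{\bf Given:}&#2\\ {\bf Quest.:}&#3\\\bottomrule
\end{tabular}}\end{center}}

\begin{document}
\title{Ties-Eliminate Control by Equipartition of Voters\\
under Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In control by partition of voters, a chair divides the electorate into
parts whose winners meet in a final round. Erd\'elyi, Hemaspaandra, and
Hemaspaandra showed that under plurality, in the constructive,
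unique-winner, ties-eliminate model, the chair's problem is in P for two
parts of equal size, and for any fixed number of parts of unrestricted size.

In the same model, we study $k$ parts of equal size under polynomial-time
uniform pure scoring rules. For $k=2$ we classify all such rules by their
vectors for large numbers of candidates. The problem is in P for the
trivial rule, plurality, veto, 2-approval, and 2-veto, is equivalent to
exact bipartite matching for $(1,0,\ldots,0,-1)$, and is NP-complete
otherwise. For each fixed $k\geq3$ the classification is the same except
for 2-approval and $(1,0,\ldots,0,-1)$. These become NP-complete, provided
that the rule does not tie every three-candidate election.

We also answer two questions of those authors. Plurality control is
NP-complete when the number of parts is in the input, with or without equal
sizes. And ties-eliminate control by runoff equipartition of candidates is
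NP-complete for weakCondorcet elections.
\end{abstract}

\section{Introduction, Motivation, and Discussion}

A chair who assigns voters to committees can influence which candidates
reach a final vote. Bartholdi, Tovey, and Trick~\cite{BTT} began the
complexity-theoretic study of this kind of control, and Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR} supplied the tie-handling rules now in
use. Those papers allow exactly two committees, of any sizes.

Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{EHH} proposed models closer
to practice. Among them are \emph{equipartition}, where the parts have
equal size up to one voter, and \emph{multipartition}, where there are $k$
parts. They proved that plurality with the ties-eliminate rule can be
controlled in polynomial time in each model, with $k$ fixed in the second.
They asked about combining the models, about multipartition for other
election systems, and about making $k$ part of the input.

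This paper takes up all three questions. We combine the two models and
replace plurality by an arbitrary pure scoring rule. The table gives the
outcome for constructive, unique-winner, ties-eliminate control. The
equipartition algorithm of~\cite{EHH} is the entry for plurality and $k=2$.

\begin{center}\small
\begin{tabular}{lll}\toprule
Rule (for many candidates) & $k=2$ & Each fixed $k\geq3$\\\midrule
trivial, plurality, veto, 2-veto & P & P\\
2-approval & P & NP-complete$^*$\\
$(1,0,\ldots,0,-1)$ & exact bipartite matching & NP-complete$^*$\\
every other pure scoring rule & NP-complete & NP-complete\\\bottomrule
\end{tabular}
\end{center}

The starred entries assume that the rule's three-candidate vector is not
constant. This holds for the usual versions of the two rules, whose vectors
are $(1,1,0)$ and $(1,0,-1)$.

Perhaps the least expected feature of the table is the separation of
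2-approval from 2-veto. With two parts, one algorithm handles both. With
three or more, the chair of a 2-approval election can be forced to promote
a spoiler, and arranging two first-round victories at once is hard. Under
2-veto with many candidates, a spoiler is never needed. We show that if the
preferred candidate can win one part, then the chair can also make all the
other parts tie.

Earlier work on partition control has treated individual scoring rules.
In particular, Maushagen and Rothe~\cite{MR} settle many partition problems
for veto, and Neveling and Rothe~\cite{NR} treat the classic partition
problems for Borda. The closest precedents in scope and method are the
dichotomy theorems of Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS}
for adding voters and of Hemaspaandra and Schnoor~\cite{HS} for deleting
voters. The section on equipartition says what we borrow from them.

The next section gives definitions. Sections~\ref{s:equi}
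and~\ref{s:multi} treat two parts and more than two parts, respectively,
and Section~\ref{s:concl} lists what remains open. The appendix contains
all proofs not given in the body.

\section{Definitions}

An election has a set $C$ of $m$ candidates and a collection $V$ of $n$
unweighted votes, each a linear order on $C$. A \emph{scoring rule}
specifies for each $m$ a rational vector
$\alpha^m=(\alpha^m_1\geq\cdots\geq\alpha^m_m)$. Each vote gives
$\alpha^m_i$ points to its $i$th candidate, and the candidates with the
highest total win. We always assume that the rule is polynomial-time
uniform, that is, $\alpha^m$ is computable in time polynomial in $m$.
The rule is \emph{pure} if each $\alpha^{m+1}$ arises from $\alpha^m$ by
inserting one entry~\cite{BD,HHS}.

Adding a constant to a vector, or multiplying it by a positive constant,
does not change the winners. A rule is \emph{ultimately} another rule if
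their vectors agree up to these operations for all large $m$. We call the
following six rules \emph{basic}.
\begin{center}
\begin{tabular}{llll}
trivial & $(0,\ldots,0)$ & first-last & $(1,0,\ldots,0,-1)$\\
plurality & $(1,0,\ldots,0)$ & veto & $(0,\ldots,0,-1)$\\
2-approval & $(1,1,0,\ldots,0)$ & 2-veto & $(0,\ldots,0,-1,-1)$
\end{tabular}
\end{center}

The chair's preferred candidate is always $p$. A subcollection $U$ of $V$
is \emph{good} if $p$ is the unique winner of $(C,U)$, and is \emph{tied}
if $(C,U)$ has at least two winners.

We often describe a vote just by the candidates in its nonzero positions.
A 2-approval or 2-veto vote is then an edge of a multigraph on $C$. The
winners are the vertices of maximum or minimum degree, respectively.
A first-last vote is an arc from its first candidate to its last.
A \emph{private} candidate is a new candidate who has a nonzero position in
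exactly one vote.

\section{Equipartition}\label{s:equi}

We define the problem for every fixed $k\geq2$ at once.
A \emph{$k$-equipartition} is a partition into $k$ parts whose sizes differ
by at most one.

\EP{$\cale$-CCEP$_k$V-TE (Control by $k$-Equipartition of Voters)}
{An election $(C,V)$ and a candidate $p\in C$.}
{Does some $k$-equipartition $V_1,\ldots,V_k$ of $V$ make $p$ the unique
winner of the final round? The \emph{finalists} are the candidates who are
the unique $\cale$-winner of some $(C,V_i)$. The final round applies
$\cale$ to all of $V$, restricted to the finalists.}

For $k=2$ this is the problem $\cale$-CCEPV-TE of~\cite{EHH}. Its
classification involves \emph{exact bipartite matching}~\cite{PY}: given a
bipartite graph with some edges colored red, and an integer $\rho$, is
there a perfect matching with exactly $\rho$ red edges?

\begin{theorem}\label{t:two}
Let $\cale$ be a pure scoring rule.
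\begin{enumerate}
\item If $\cale$ is ultimately trivial, plurality, veto, 2-approval, or
2-veto, then {\rm $\cale$-CCEPV-TE} is in $\p$.
\item If $\cale$ is ultimately first-last, then {\rm $\cale$-CCEPV-TE} is
polynomial-time Turing equivalent to exact bipartite matching, and is in
{\rm RP}.
\item In all other cases, {\rm $\cale$-CCEPV-TE} is $\np$-complete.
\end{enumerate}
\end{theorem}

Du~\cite{Du} has announced a deterministic polynomial-time algorithm for
exact bipartite matching. Given that result, the second case also lies in
P. None of our proofs relies on it.

The third case does not depend on the number of parts.

\begin{theorem}\label{t:hard}
If a pure scoring rule $\cale$ is not ultimately one of the six basic
rules, then {\rm $\cale$-CCEP$_k$V-TE} is $\np$-complete for each $k\geq2$.
\end{theorem}

Both theorems are proved in the appendix. Their boundary differs from those
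for adding and for deleting voters. For instance, adding voters is easy for
3-approval~\cite{HHS} and deleting voters is easy for 3-veto~\cite{HS},
whereas equipartition is hard for both.

We take three ideas from those papers. One is to separate the rules whose
vectors are constant except near the ends from all other rules. Another is
to let a reduction choose between packing and covering according to the
vector it meets. The last is to represent a triple by four votes and two
auxiliary candidates. As in~\cite{HS}, the votes that set up the scores are
themselves at the chair's disposal. Here we use the prescribed size of a
part to force them into the part that $p$ wins. We must also ensure that
the unused votes promote no one.

Before turning to more parts, we settle the equipartition problem left
unclassified in~\cite{EHH}. A weakCondorcet winner is a candidate whom no
other candidate defeats by a strict majority.

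\EP{weakCondorcet-CCREPC-TE}
{An election $(C,V)$ and a candidate $p\in C$.}
{Does some 2-equipartition $C_1,C_2$ of $C$ make $p$ the unique
weakCondorcet winner of the final round? The finalists are the candidates
who are the unique weakCondorcet winner of some $(C_i,V)$.}

\begin{theorem}\label{t:wc}
{\rm weakCondorcet-CCREPC-TE} is $\np$-complete.
\end{theorem}

Without the size constraint the problem is in P~\cite{EHH}. We adapt that
paper's vertex cover reduction for the ties-promote rule, adding two
candidates who must eliminate each other.

\medskip
\begin{proofs}
Membership in NP is clear. Take a connected graph with vertex set $A$ and
edge set $E$, and a bound $h$ with $1\leq h\leq\|A\|$. The candidates are
$p,x,y$, the vertices, the edges, and $\|E\|+2h-1-\|A\|\geq0$ dummies.
Each half thus has $1+\|E\|+h$ members. By McGarvey's
construction~\cite{McG} we can build votes in polynomial time such that $x$
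defeats everyone but $y$, each edge defeats $y$, each vertex defeats its
incident edges, $p$ defeats each vertex, and all other contests are ties.

Given a vertex cover of size exactly $h$, let $C_1$ consist of the cover,
$E$, and $p$. Then $p$ alone wins $C_1$, and both $x$ and $y$ win $C_2$.
So $p$ is the only finalist.

Conversely, suppose that control succeeds with $p\in C_1$. Then $x\in C_2$,
and $x$ is a winner there. Since $x$ must not be a finalist, there is a
second winner, who can only be $y$. Hence $E\subseteq C_1$. Each edge must
be defeated within $C_1$, so $C_1\cap A$ is a vertex cover. It has at most
$h$ members.
\end{proofs}

\section{Multipartition}\label{s:multi}

With three or more parts, the chair may promote a third candidate in order
to change the contest between $p$ and a rival. This moves the boundary of
tractability.

\begin{theorem}\label{t:many}
Let $\cale$ be a pure scoring rule and let $k\geq3$ be fixed.
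\begin{enumerate}
\item If $\cale$ is ultimately trivial, plurality, veto, or 2-veto, then
{\rm $\cale$-CCEP$_k$V-TE} is in $\p$.
\item If $\cale$ is ultimately 2-approval or first-last, and $\alpha^3$ is
not constant, then {\rm $\cale$-CCEP$_k$V-TE} is $\np$-complete.
\item If $\cale$ is not ultimately basic, then {\rm $\cale$-CCEP$_k$V-TE}
is $\np$-complete.
\end{enumerate}
\end{theorem}

The third case is Theorem~\ref{t:hard}. We give here the arguments that
separate 2-veto from 2-approval, and complete the proof in the appendix.
For 2-veto, the next lemma reduces control to finding a single good part,
which is a matching problem.

\begin{lemma}\label{l:veto}
Fix $k\geq3$, and consider a 2-veto election in which $m$ is sufficiently
large in terms of $k$. If some good subcollection has size
$N\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$, then $V$ has a
$k$-equipartition with one good part and $k-1$ tied parts.
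\end{lemma}

\begin{proofs}
A good subcollection touches every vertex other than $p$. So
$n\geq(m-1)/2\geq k$, and therefore $\lfloor n/k\rfloor\geq n/(2k)$. Call a
vertex \emph{small} if its degree in $V$ is at most $n/(4k^2)$. Fewer than
$8k^2$ vertices are not small. Put $j=2(k-1)$.

It suffices to find a good $U$ of size $N$, and $j$ small vertices no two
of which are adjacent in $V-U$. To see this, group these vertices into
pairs, one for each remaining part. Each edge of $V-U$ touches at most one
pair. Put each edge that touches a pair into a remaining part other than
that pair's own, which is possible since $k-1\geq2$. There are at most
$n/(2k)$ such edges, so no part overflows. Distribute the other edges to
obtain the right sizes. Each remaining part has two vertices of degree
zero, and so is tied.

By Ramsey's theorem there is a number $\rho$ such that every graph on
$\rho$ vertices has a clique or an independent set of size $j$. Choose a
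set $X$ of $\rho+8k^2+j$ small vertices other than $p$, and let $e$ be the
number of edges of $V$ inside $X$. There are at least $m/2$ vertices to
choose from, so by averaging we may assume that
\[e\leq4\|X\|^2n/m^2.\]
Among the good subcollections of size $N$, let $U$ have the most edges
inside $X$. Let $p$ have degree $\ell-1$ in $U$. Every other vertex has
degree at least $\ell$ in $U$; call it \emph{tight} if equality holds. Let
$X_1$ consist of the endpoints of the edges of $V-U$ inside $X$. If
$\|X-X_1\|\geq j$ we are done, so assume that $\|X_1\|>\rho+8k^2$.

Every edge of $U$ that is not inside $X$ has a tight endpoint. Otherwise we
could exchange it for an edge of $V-U$ inside $X$, and $U$ would stay good.
Hence $n/(2k)\leq N\leq e+m\ell$. For large $m$, the bound on $e$ now gives
$\ell>2e$.

Next, if $xx'\in U$ with $x\in X_1$ and $x'\notin X$, then $x'$ is tight.
Otherwise we could exchange $xx'$ for an edge of $V-U$ that lies inside $X$
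and touches $x$. Any $i\geq1$ vertices of $X_1$ send at least
$i\ell-2e>(i-1)\ell$ edges of $U$ out of $X$. These edges end at tight
vertices, so they reach at least $i$ different vertices. By Hall's theorem,
the vertices $x\in X_1$ have distinct partners $x'\notin X$ with $xx'\in U$.

For distinct $x,y\in X_1$, the collection $V-U$ cannot contain both an edge
$xy$ and an edge $x'y'$. Exchanging them for $xx'$ and $yy'$ would preserve
all degrees and give $U$ one more edge inside $X$.

At least $\rho$ vertices of $X_1$ have small partners. Some $j$ of them are
pairwise nonadjacent or pairwise adjacent in $V-U$. In the first case they
are the vertices we need. In the second case their partners are.
\end{proofs}

For hardness we use a rival $r$ who cannot be kept out of the final round,
and a spoiler $w$ without whom $p$ cannot beat $r$. The next lemma arranges
the final round using only the zero positions of the votes.

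\begin{lemma}\label{l:runoff}
Let $\cale$ and $k$ be as in Theorem~\ref{t:many}(2). There is a constant
$c$ with the following property. Suppose that, in an election with
sufficiently many candidates, only the nonzero positions of the votes have
been filled. Suppose that the votes consist of $g$ arbitrary votes and at
least $c(g+1)$ \emph{neutral} votes, where $p,r,w$ occur in no neutral vote
and every other candidate occurs in at most $k$ neutral votes. Then the
votes can be completed in polynomial time so that
\begin{enumerate}
\item $p$ is the unique winner of the final round on $\{p,r,w\}$, and
\item $p$ is not the unique winner of the final round on any set $S$ with
$p,r\in S$, $w\notin S$, and $\|S\|\leq k$.
\end{enumerate}
\end{lemma}

\begin{proofs}
Let $O$ list the other candidates in a fixed order. Group the neutral votes
into blocks of thirteen. In each block start from the orders
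\[
\begin{array}{ll}
6\times(p>w>r>O),&4\times(r>p>w>O),\\
2\times(w>r>p>O),&1\times(r>w>O>p),
\end{array}
\]
and then move the prescribed candidates to their prescribed positions.
Complete the at most $g+12$ other votes arbitrarily. For any set of at most
$k$ finalists, the moves change the restriction of at most $k^2$ votes.

Normalize $\alpha^3$ to $(1,\gamma,0)$. On $\{p,r,w\}$ a block gives the
scores $6+4\gamma$, $5+2\gamma$, and $2+7\gamma$, respectively, so $p$
leads by at least one per block.

Now let $S$ be as in the second claim. If $\alpha^{\|S\|}$ is constant, all
finalists tie. Otherwise, before the moves, the first twelve votes of a
block give $p$ and $r$ equal totals, and the thirteenth gives $r$ a
positive lead. Only the fixed vectors $\alpha^2,\ldots,\alpha^k$ are
involved. So in both claims, for large enough $c$, the blocks outweigh the
at most $g+12+k^2$ exceptional votes.
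\end{proofs}

We now prove the 2-approval part of Theorem~\ref{t:many}.

\medskip
\begin{proofs}
Deciding whether a cubic graph $G$ is 3-edge-colorable is
NP-complete~\cite{Hol}. Equivalently, one asks whether $G$ has two disjoint
perfect matchings. Let $G$ have $\nu$ vertices, let $L$ be a large integer,
and put $N=\nu/2+L+k^2+3$. The election has the following $kN$ votes:
\begin{itemize}
\item the edges of $G$;
\item two edges from $p$, and two from $w$, to private candidates;
\item $L$ bundles of $k$ parallel edges and $k^2$ bundles of two parallel
edges, each bundle on its own new pair of candidates;
\item $(k-3)\nu/2+(k-2)k^2+3k-4$ edges from $r$ to private candidates.
\end{itemize}
Take the bundles of size $k$ as the neutral votes. The number of other
votes does not depend on $L$. So for a polynomially bounded $L$ the
2-approval vector is in force and we can complete the votes by
Lemma~\ref{l:runoff}.

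Suppose that $G$ splits into perfect matchings $M_1,M_2,M_3$. Let $V_1$
consist of $M_1$, the two edges at $p$, one edge of every bundle, and one
edge at $r$. Form $V_2$ likewise from $M_2$ and $w$. Give each other part
one edge of every bundle of size $k$, put $M_3$ into $V_3$, and fill these
parts with edges at $r$. Each receives at least $k^2+3$ such edges, and so
is won by $r$ alone. The finalists are $p,w,r$, and $p$ wins.

Conversely, suppose that control succeeds. Every candidate other than $r$
has degree at most $k$, so $r$ has at most $k$ edges in any part that it
does not win alone. Since $r$ has more than $k^2$ edges, it is a finalist.
By Lemma~\ref{l:runoff}, so is $w$.

The part won by $p$ must contain both edges at $p$, and all other degrees
in it must be at most one. The same holds for $w$. So each of these two
parts has, besides its winner's two edges, at most one edge at $r$, at most
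one edge per bundle, and a matching of $G$. To reach size $N$, both
matchings must be perfect.
\end{proofs}

Finally, we let the number of parts vary.

\begin{theorem}\label{t:input}
With $k$ given in unary as part of the input, constructive, unique-winner,
ties-eliminate control of plurality by partition of voters into $k$ parts
is $\np$-complete, and is {\rm W[2]}-hard with parameter $k$. Unless the
Exponential Time Hypothesis fails, it cannot be solved on inputs $I$ in
time $f(k)\,|I|^{o(k)}$ for any computable $f$. These claims hold both for
equipartitions and for parts of unrestricted size.
\end{theorem}

The algorithm in Appendix~\ref{a:alg} takes time $|I|^{O(k)}$ for
plurality, so under that hypothesis its exponent has the optimal order.
The theorem is proved in Appendix~\ref{a:input}.

\section{Conclusions and Open Directions}\label{s:concl}

We extended the plurality algorithms of~\cite{EHH} to a classification of
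pure scoring rules under ties-eliminate control by equipartition of voters.
For two parts the classification is complete. For each larger fixed number
of parts it omits only those rules that are ultimately 2-approval or
first-last and yet tie every three-candidate election.

We have not classified those remaining rules. Nor have we treated the
ties-promote, nonunique-winner, or destructive versions. It would also be
interesting to know whether veto and 2-veto stay easy when the number of
parts is in the input. Lemma~\ref{l:veto} does not decide this, since it
needs many more candidates than parts.

\appendix
\section{Appendix: Additional Proofs}

\subsection{Proof of the Upper Bounds in Theorems~\ref{t:two}
and~\ref{t:many}}\label{a:alg}

We guess winners and scores for each part, as in~\cite{EHH}. Stoica et
al.~\cite{SCDG} combine such guesses with network flow in a related
districting problem.

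\medskip
\begin{proofs}
If $m$ is bounded by a constant, we can try every way of distributing the
votes of each of the $m!$ types among the $k$ parts. So assume that $m$ is
large and that the basic vector is in force. Under the trivial rule there
are then no finalists, and we reject.

For the other rules, guess the size of each part. Also guess for each part
either its unique winner or two of its winners, along with the winning
score. Scores are integers in $[-n,n]$, so there are polynomially many
guesses. A guess determines the finalists, and we discard it unless $p$
alone wins the final round. A partition with the guessed sizes realizes the
guess exactly if each candidate's score in each part lies in a known
interval.

\emph{Plurality and veto, any $k$.} Let $x_{c,i}$ count the votes in part
$i$ that have $c$ in the nonzero position. We need an integer matrix with
given row sums, given column sums, and given bounds on its entries. This
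is a flow problem. (Omitting the column sums handles parts of unrestricted
size.)

When $k=2$, the scores in $V_1$ determine those in $V_2$. So we need only
choose a given number $N$ of votes subject to one interval per candidate.
Below, we discard a guess if an interval is empty or a required count is
negative.

\emph{2-approval and 2-veto, $k=2$.} We need $N$ edges such that each
vertex $c$ has degree in a given interval $[l_c,u_c]$. Add a vertex $z$,
joined to each $c$ by $u_c-l_c$ parallel edges. The desired edges exist
exactly if the new multigraph has a subgraph with degree $u_c$ at each $c$
and degree $\sum_cu_c-2N$ at $z$. The existence of a subgraph with
prescribed degrees is decidable in polynomial time~\cite{Tut,Edm}.

\emph{2-veto, $k\geq3$.} By Lemma~\ref{l:veto}, control is possible exactly
if there is a good subcollection of size $\lfloor n/k\rfloor$ or
$\lceil n/k\rceil$. Guess the degree of $p$ in it, require all other
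degrees to be larger, and apply the preceding test.

\emph{First-last, $k=2$.} We need $N$ arcs such that outdegree minus
indegree at each $c$ lies in $[l_c,u_c]$. Add a vertex $z$ and $u_c-l_c$
arcs from each $c$ to $z$, and put $u_z=-\sum_{c\in C}u_c$. We now need a
set of arcs, exactly $N$ of them original, whose outdegree minus indegree
is $u_c$ at every vertex $c$, including $z$.

Assign each chosen arc to its tail and each unchosen arc to its head. The
degree condition says that $c$ is assigned $u_c+d_c$ arcs, where $d_c$ is
its indegree in the whole digraph. Form a bipartite graph with the arcs on
one side and $u_c+d_c$ copies of each $c$ on the other. Join each arc to
all copies of its ends, and color red the edges from an original arc to
copies of its tail. We need a perfect matching with exactly $N$ red edges.

Thus the instance is a disjunction of polynomially many instances of exact
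bipartite matching. That problem is in RP~\cite{MVV}, and hence so is ours.
\end{proofs}

\subsection{Proof of Theorem~\ref{t:hard}}

Membership in NP is clear. We reduce from three-dimensional
matching~\cite{Karp}. An instance has disjoint sets $X,Y,Z$ of $K\geq1$
\emph{elements} each, and a set $T\subseteq X\times Y\times Z$ of $q\geq K$
triples. It asks for a \emph{perfect matching}, that is, $K$ triples
covering all elements.

Each election we build has $kN$ votes for some $N$. If $T$ has a perfect
matching, the votes will split into one good part and $k-1$ tied parts of
size $N$, making $p$ the only finalist. If it has none, no subcollection of
size $N$ will be good.

\begin{lemma}
Every pure scoring rule is of one of two kinds.
\begin{enumerate}
\item It is \emph{wide}: $\alpha^m_5>\alpha^m_{m-4}$ for all large $m$.
\item It is \emph{narrow}: ultimately its vector consists of $s$ fixed
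positive integers, then zeros, then $t$ fixed negative integers, for some
constants $s,t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proofs}
An insertion cannot lower the fifth largest entry or raise the fifth
smallest. So if the inequality holds for one $m\geq10$, the rule is wide.
Otherwise, for each $m\geq10$, all but at most eight entries share a common
value. For $m\geq17$ this value occurs at least nine times, so it is also
the common value for $m+1$. The multiset of the other entries only grows
and has at most eight members, so it stabilizes. Subtract the common value
and clear denominators.
\end{proofs}

A narrow rule is ultimately basic exactly if $s+t\leq1$, or if $s+t=2$ and
the two nonzero entries have the same absolute value. The constructions
below cover all other rules.

\subsubsection*{Wide rules}

Choose an even $m\geq6K+2q+20$, polynomially bounded and large enough that
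$\alpha=\alpha^m$ has $\alpha_5>\alpha_{m-4}$. Let $\delta$ be the least
positive difference between two of $\alpha_1,\ldots,\alpha_{m-1}$.

We choose three \emph{special} positions and $3K$ \emph{home} positions.
If $\alpha_{m/2}<\alpha_5$, the special positions are $3,4,5$ and the home
positions lie in $[m/2,m-2]$. Otherwise the special positions are
$m-4,m-3,m-2$ and the home positions lie in $[3,m/2]$. In either case, all
differences between a special value and a home value have the same sign,
and have absolute value at least $\delta$.

Fix an order on $m$ candidates with $r_1$ first, $r_2$ second, $p$ last,
the elements in the home positions, and dummies elsewhere. The vote of a
triple $(x,y,z)\in X\times Y\times Z$ arises by swapping $x,y,z$ with the
dummies in the first, second, and third special positions, respectively.
Fix any partition $M_0$ of the elements into $K$ such triples, not
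necessarily from $T$. The votes of any other such partition give every
candidate the same total as those of $M_0$.

Let $F$ consist of the $m-1$ nontrivial cyclic shifts of each vote of
$M_0$. Together with the votes of $M_0$, these give all candidates the same
score. Choose $j\leq m-2$ with $\alpha_j-\alpha_{j+1}=\delta$. In one vote
of $F$ that has $p$ in position $j+1$, swap $p$ with its predecessor, who
is a dummy. Now, in $F$ together with the votes of $M_0$, candidate $p$
leads that dummy by $2\delta$ and everyone else by $\delta$.

Put $N=Km=\|F\|+K$. The election consists of $F$ and the following
\emph{triple votes}. There are $K+(k-1)N/2$ votes of triples of $T$, with
every triple represented. There are $(k-1)N/2$ more votes of triples of
$T$, in which $r_1$ and $r_2$ are interchanged.

If $T$ has a perfect matching, its votes and $F$ form a good part. Split
the remaining votes so that each part has $r_1$ first in half of its votes.
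Then $r_1$ and $r_2$ both score $N(\alpha_1+\alpha_2)/2\geq N\alpha_3$ in
each such part, so the part is tied.

Conversely, let $U$ be good and of size $N$. We first show that
$F\subseteq U$. For a vote $v$, let $\varphi(v)$ be twice the points it
gives to $p$ minus the points it gives to $r_1$ and $r_2$. Every triple
vote has the value $\varphi_0=2\alpha_m-\alpha_1-\alpha_2$. Therefore
\begin{equation}\label{e:phi}
0<\sum_{v\in U}\varphi(v)
=2\delta-\sum_{v\in F-U}\bigl(\varphi(v)-\varphi_0\bigr).
\end{equation}
Note that $\alpha_2-\alpha_m\geq\delta$. A vote with $p$ ahead of both
$r_1$ and $r_2$ has $\varphi\geq0\geq\varphi_0+2\delta$. The other shifts
have $r_2$ first, $p$ next to last, and $r_1$ last, so they have
$\varphi\geq\varphi_0+\delta$. The swap raised one value of $\varphi$ by
$2\delta$. Thus by~(\ref{e:phi}), if $F\not\subseteq U$, then $U$ omits
exactly one vote of $F$, and this is an unmodified vote of the second form.

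In that case $U$ has $K+1$ triple votes. Let $i$ of them have $r_2$ first,
and put $\Delta=\alpha_1-\alpha_2$. The leads of $p$ over $r_1$ and over
$r_2$ are, respectively,
\begin{align*}
\delta-(\alpha_{m-1}-\alpha_m)-(\alpha_1-\alpha_m)+i\Delta
&\leq(i-1)\Delta,\\
\delta+(\alpha_1-\alpha_{m-1})-(\alpha_2-\alpha_m)-i\Delta
&\leq\delta-(i-1)\Delta.
\end{align*}
Since $\Delta=0$ or $\Delta\geq\delta$, they cannot both be positive.

So $U$ consists of $F$ and $K$ triple votes. If the triples are not a
perfect matching, then one element occurs in none of them and another in at
least two. One of these two elements scores at least $\delta$ more than it
does with $M_0$. The score of $p$ is unchanged, so $U$ is not good. This
contradiction completes the wide case.

\subsubsection*{Narrow rules with a positive entry}

Let $a>0$ be the first entry. Nonzero positions for which we name no
candidate are filled with private candidates. For an integer $e\geq1$, call
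a collection of votes \emph{$e$-light} if every candidate scores less than
$ea$ in it.

\begin{lemma}\label{l:pad}
Fix $e\geq2$, or let $e=1$ and let the vector be $(a,0,\ldots,0,-b)$ with
$a<b$. Suppose that from $T$ we can compute in polynomial time a collection
$W$ of votes and a number $N_0\leq\|W\|$ with the following property. If
$T$ has a perfect matching, then $W$ has an $e$-light subcollection of size
$N_0$; otherwise all $e$-light subcollections are smaller than $N_0$. Then
{\rm $\cale$-CCEP$_k$V-TE} is $\np$-hard for each $k\geq2$.
\end{lemma}

\begin{proofs}
Add candidates $p,r_1,r_2,r_3$, and $e$ votes with $p$ first. Add an even
number $L\geq3\|W\|+2$ of filler votes, with $L$ large enough that the
ultimate vector is in force. For $e\geq2$, all their nonzero positions hold
private candidates. For $e=1$, they come in pairs $d>\cdots>d'$ and
$d'>\cdots>d$, with new candidates $d,d'$ for each pair. Add $e-1$ votes
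with $r_i$ first for each $i$. Put
\[N=N_0+e+L+3(e-1),\qquad g=\|W\|-N_0.\]
Finally, add one batch of $N-g$ votes and $k-2$ batches of $N$ votes.
A batch of size $f$ has $\lfloor f/2\rfloor$ votes with $r_1$ first, as
many with $r_2$ first, and $f\bmod2$ with $r_3$ first.

Suppose that $W$ has an $e$-light subcollection of size $N_0$. Together
with the added votes outside the batches, it forms a good part of size $N$,
in which $p$ scores $ea$. Put the other $g$ votes of $W$ with the first
batch. Since $\lfloor(N-g)/2\rfloor>g$, both $r_1$ and $r_2$ win each of
the $k-1$ resulting parts.

In any good subcollection, $p$ scores at most $ea$. So its votes from $W$
are $e$-light, and each $r_i$ is first in at most $e-1$ of its votes. If
$T$ has no perfect matching, its size is therefore less than $N$.
\end{proofs}

It remains to construct $W$ and $N_0$ in four cases.

\paragraph{Case 1: $s+t\geq3$.}
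Let $e=2$. Assign the first position to $X$, and two other nonzero
positions to $Y$ and $Z$. Each triple of $T$ gets a vote with its elements
in these positions. For each $c\in Y\cup Z$, let $\beta$ be the value of
its assigned position. If $\beta>0$, add $\lceil2a/\beta\rceil-2$ setup
votes with $c$ in that position. If $\beta<0$, add two setup votes with $c$
first. Let $N_0$ be $K$ plus the number of setup votes.

The setup votes and the votes of a perfect matching are 2-light.
Conversely, a 2-light collection uses each element of $X$ at most once. If
it has at least $N_0$ votes, it therefore has exactly $K$ triple votes and
all setup votes. An element of $Y\cup Z$ then occurs in at most one chosen
triple if its $\beta$ is positive, and in at least one if its $\beta$ is
negative. Each of $Y$ and $Z$ has $K$ elements and $K$ occurrences, so
every element occurs exactly once.

\medskip
In the other cases there are two nonzero positions. We write $u\to v$ for a
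vote with $u$ first and $v$ in the other nonzero position. A \emph{feeder}
of $v$ is an arc from a private candidate to $v$. Each triple
$(x,y,z)\in T$ has its own two new candidates $u$ and $v$.

\paragraph{Case 2: $(a,b,0,\ldots,0)$ with $a>b>0$.}
Let $e=b+1$. Each triple gets the arcs
\[x\to u,\qquad y\to u,\qquad z\to v,\qquad u\to v.\]
Give $a-1$ feeders to every element and every $u$. Each of them then has
room for exactly $a+b-1$ more points. Give every $v$ exactly
$\lfloor(ea-1)/b\rfloor-1$ feeders, which leaves it room for at least $b$
and fewer than $2b$ points. Let $N_0$ be $q+2K$ plus the number of feeders.

Given a perfect matching, take all feeders, the first three arcs of each
matched triple, and $u\to v$ for each other triple. This is $e$-light,
since $a$ and $2b$ are at most $a+b-1$, and it has size $N_0$.

Conversely, some largest $e$-light collection contains all feeders. Indeed,
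if a missing feeder of $c$ cannot be added, it can replace a nonfeeder arc
at $c$. In such a collection each element has at most one outgoing arc, and
$u\to v$ excludes the other three arcs of its triple. If $i$ triples use an
arc from an element, the number of nonfeeder arcs is at most
\[\min(3K,3i)+q-i\leq q+2K.\]
Equality requires that $i=K$ and that these triples cover all elements.

\paragraph{Case 3: $(a,0,\ldots,0,-b)$ with $a>b>0$.}
Let $e=2$. A collection is 2-light exactly if every vertex of indegree $i$
has outdegree at most $\lambda(i)=\lceil bi/a\rceil+1$. The increments of
$\lambda$ are periodic and take both values $0$ and $1$. So we can fix a
constant $i$ such that $o=\lambda(i)$ satisfies
\[o\leq i,\qquad\lambda(i+1)=o,\qquad\lambda(i+2)=o+1.\]
Each triple gets the arcs $x\to u$, $y\to u$, and $z\to v$. It also gets
$o+1$ parallel arcs $u\to v$, and $o+1$ arcs from $v$ to private
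candidates. Give $i$ feeders to $u$ and $i-o$ to $v$. Both then have $i+2$
incoming arcs. Let $N_0=q(2i+o)+5K$.

Given a perfect matching, take all arcs of the matched triples. For each
other triple take the feeders and $o$ outgoing arcs of each of $u$ and $v$.
This is 2-light and has size $N_0$.

Conversely, in a 2-light collection call $u$ or $v$ \emph{full} if all its
outgoing arcs are chosen. A full vertex needs all its incoming arcs. So if
$v$ is full, then $u$ is full and the arcs from $x,y,z$ are all chosen.
Each element has at most $\lambda(0)=1$ outgoing arc. Hence at most $K$
vertices $u$ are full, and the triples with a full $v$ are disjoint. The
size of the collection is at most $q(2i+o)+3K$ plus the number of full
vertices. To reach $N_0$, there must be $K$ triples with a full $v$.

\paragraph{Case 4: $(a,0,\ldots,0,-b)$ with $0<a<b$.}
Let $e=1$. A collection is 1-light exactly if every vertex of indegree $i$
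has outdegree at most $\lceil bi/a\rceil$. Thus indegree zero allows no
outgoing arc, and indegree one allows $h=\lceil b/a\rceil\geq2$ of them. By
adding disjoint triples on new elements, assume that $h$ divides $K$.

Create $K/h$ \emph{selectors}. Each selector $c$ has its own new candidates
$d,d'$ and arcs $d\to d'$, $d'\to d$, $d\to c$. It also has an arc to the
vertex $u$ of every triple. Each triple gets the arcs
\[u\to x,\qquad u\to v,\qquad v\to y,\qquad v\to z.\]
Each element gets one arc to a private candidate. Let $N_0=3K/h+8K$.

Given a perfect matching, take all arcs leaving the vertices $d,d'$ and the
elements. Take the four arcs of each matched triple, and let each selector
supply $h$ of these triples with an incoming arc. This is 1-light and has
size $N_0$.

Conversely, a 1-light collection has at most $K$ arcs leaving selectors.
So at most $K$ triples use any of their four arcs. An element can use its
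outgoing arc only if one of these triples contains it. To reach
$3K/h+K+4K+3K$ arcs, these triples must cover all elements.

\subsubsection*{Narrow rules with no positive entry}

Now zero is the highest possible score. A part is therefore tied whenever
two candidates avoid the negative positions in all of its votes. Let
$L\geq q+2$ be large enough that the ultimate vector is in force.

\paragraph{Case 5: $t\geq3$.}
The candidates are $p$, the elements, and disjoint blocks $D_1,\ldots,D_L$
of $t$ candidates each. Each block gets a vote with its members in the
negative positions. Each triple gets a vote whose negative positions hold
its elements and $t-3$ fixed members of $D_1$. Put $N=L+K$, and add copies
of the vote of $D_1$ until there are $kN$ votes.

A subcollection is good exactly if every candidate other than $p$ has a
negative position in it. This requires a vote of every block, together with
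triples covering all elements. So a good subcollection of size $N$ exists
exactly if $T$ has a perfect matching. In that case the members of $D_2$
score zero in all other parts, which are therefore tied.

\paragraph{Case 6: $(0,\ldots,0,-b,-a)$ with $a>b>0$.}
Here $u\to v$ denotes a vote with $u$ last and $v$ next to last. There is
one arc $c\to p$, with $c$ private. Each triple gets new candidates
$u,u',v$ and the arcs
\[x\to u,\qquad y\to u,\qquad z\to v,\qquad u\to v,\qquad u'\to v.\]
Add $L$ padding components $d\to f\leftarrow d'$ on new candidates. Put
$N=1+2(K+q+L)$, and add copies of one arc of the first padding component
until there are $kN$ votes.

A good subcollection must contain $c\to p$, so $p$ scores $-b$ in it.
A subcollection with this arc is good exactly if each of the other
$3(K+q+L)$ candidates has outdegree at least one or indegree at least two.

Given a perfect matching, take $c\to p$ and the two arcs of each padding
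component. Take all arcs but $u\to v$ for each matched triple, and take
$u\to v$ and $u'\to v$ for each other triple. This is good and has size
$N$. The second padding component makes all other parts tied.

Conversely, consider a good subcollection of size $N$. The sum of outdegree
plus half of indegree over those $3(K+q+L)$ candidates is
$\frac32(N-1)=3(K+q+L)$. So each has (outdegree, indegree) equal to $(1,0)$
or $(0,2)$. For each triple, $u'\to v$ must be chosen, and hence so is
exactly one of $z\to v$ and $u\to v$. In the first case $x\to u$ and
$y\to u$ are both chosen, and in the second case neither is. Every element
has outdegree one, so the triples of the first kind form a perfect
matching. This completes the proof of Theorem~\ref{t:hard}.\hfill$\Box$

\subsection{Proof of the First-Last Lower Bounds in Theorems~\ref{t:two}
and~\ref{t:many}}

Call a collection of arcs \emph{balanced} if indegree equals outdegree at
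every vertex. Such a collection is an arc-disjoint union of cycles.

\begin{lemma}\label{l:bal}
Under first-last, suppose that the only arc at $c$ is $c\to d$, with $d$
private. Then $c$ is the unique winner of a subcollection exactly if the
subcollection consists of this arc and a balanced collection.
\end{lemma}

\begin{proofs}
The scores sum to zero, so a unique winner has a positive score. If $c$
wins alone, then $c$ scores $1$ and $d$ scores $-1$. The other scores are
at most zero and sum to zero, so all are zero. The converse is immediate.
\end{proofs}

We first reduce exact bipartite matching to the case $k=2$.

\medskip
\begin{proofs}
We may assume that the graph has $\nu\geq1$ vertices on each side, that
$0\leq\rho\leq\nu$, and that there are at least $\nu$ edges and at least
$\rho$ red edges. Direct all edges from left to right, and subdivide each
red edge once. Add a vertex $z$, an arc from each right vertex to $z$, and
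a new path of length $L\geq\nu$ from $z$ to each left vertex.

Balanced subcollections correspond to matchings. A matching with $j$ edges,
$\rho'$ of them red, yields $j(L+2)+\rho'$ arcs. This equals
$\nu(L+2)+\rho$ exactly if $j=\nu$ and $\rho'=\rho$.

Put $N=1+\nu(L+2)+\rho$. The digraph has $N-1+g$ arcs, where $g\geq0$ does
not depend on $L$. Choose $L\geq3g+2$, and large enough that the first-last
vector is in force. Add an arc from $p$ to a private candidate, and a batch
of $N-g$ votes as in Lemma~\ref{l:pad}. No added arc lies on a cycle. By
Lemma~\ref{l:bal}, a good subcollection of size $N$ exists exactly if the
desired matching does. Its complement contains the whole batch and only $g$
other votes, so $r_1$ and $r_2$ both win it.
\end{proofs}

We now prove NP-hardness for $k\geq3$, when $\alpha^3$ is not constant.

\medskip
\begin{proofs}
Given a digraph $D$ and distinct vertices $x_1,y_1,x_2,y_2$, it is
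NP-complete to decide whether there are arc-disjoint paths from $x_1$ to
$y_1$ and from $x_2$ to $y_2$~\cite{FHW}. Subdivide every arc once. Then
all such paths have even length, and the number $M$ of arcs is even. Let
$L>3M$ be large, and put $N=1+L+M$. The votes are:
\begin{itemize}
\item the arcs of $D$, and $M$ disjoint 2-cycles on new candidates;
\item for $i=1,2$, a \emph{return path} of length $L$ from $y_i$ to $x_i$,
with new interior vertices;
\item one arc from $p$, one from $w$, and $k(M+2)$ from $r$, all to private
candidates;
\item enough arcs between private candidates to make $kN$ votes.
\end{itemize}
Take the return paths and the last group as the neutral votes. For a
polynomially bounded $L$, we can complete the votes by
Lemma~\ref{l:runoff}. No candidate other than $r$ scores more than $M+1$ in
any part. So $r$ alone wins any part holding at least $M+2$ of its arcs,
and $r$ is always a finalist.

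Suppose that the two paths exist. Let $V_1$ consist of the arc from $p$,
the first path, its return path, and enough 2-cycles to reach size $N$.
Form $V_2$ likewise from $w$ and the second path. Each uses at most $M/2$
of the 2-cycles. Distribute the other votes so that each remaining part
gets at least $M+2$ arcs from $r$. The finalists are $p,w,r$, and $p$ wins.

Conversely, if control succeeds, then $p$ and $w$ are both finalists by
Lemma~\ref{l:runoff}. By Lemma~\ref{l:bal}, their parts contain disjoint
balanced collections of $L+M$ arcs each. A balanced collection uses each
return path entirely or not at all, and has at most $3M$ other arcs. Since
$3M<L+M<2L$, each of the two uses exactly one return path. The cycles
through the return paths give the two required paths in $D$.
\end{proofs}

\subsection{Proof of Theorem~\ref{t:input}}\label{a:input}

In Hitting Set we are given nonempty subsets $S_1,\ldots,S_q$ of a set $B$
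and an integer $h\leq\|B\|$. We ask whether some set of at most $h$
elements meets every $S_i$. This problem is NP-complete~\cite{Karp} and is
W[2]-hard with parameter $h$~\cite{DF}. Under the Exponential Time
Hypothesis it has no $f(h)\,|I|^{o(h)}$-time algorithm~\cite{CHKX}. It
therefore suffices to give a polynomial-time reduction with $k=h+2$.

\medskip
\begin{proofs}
Membership in NP is clear. Put $k=h+2$, $A=2k+1$, and $L=k(A+2\|B\|+q)$.
The candidates are $p$, $r$, the elements of $B$, and private candidates.
Below, $d$ denotes a different private candidate in each vote, and $S_i$ is
listed in any order. There are
\begin{itemize}
\item two votes $p>\cdots$ and $A$ votes $r>\cdots$;
\item for each $b\in B$, one vote $b>p>\cdots$ and one vote $b>r>\cdots$;
\item for each $i$, one vote $d>S_i>r>\cdots$;
\item $L+A-1$ votes $d>p>\cdots$ and $L$ votes $d>r>\cdots$.
\end{itemize}

Suppose that there is a hitting set, and extend it to a set $H$ of size
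$h$. For each $c\in H\cup\{p\}$, start a part with the two votes that have
$c$ first. Start the last part with all other votes whose first candidate
is not private. Since $\lfloor n/k\rfloor\geq A+2\|B\|$, the remaining
votes can complete these parts to an equipartition. The finalists are
$H\cup\{p,r\}$. In the final round $p$ scores $L+A+1+\|B\|-h$, candidate
$r$ scores one less, and each member of $H$ scores at most $q+2$. So $p$
alone wins.

Conversely, suppose that control succeeds with $k$ parts of any sizes.
Every candidate other than $r$ is first in at most two votes, and $A>2k$.
So $r$ is a finalist. The finalists other than $p$ and $r$ consist of a set
$H\subseteq B$ and $j$ private candidates, where $\|H\|+j\leq h$. Let $u$
be the number of sets $S_i$ that $H$ misses. Each private finalist takes at
most one vote from $r$. In the final round, therefore,
\[
\mathit{score}(p)\leq L+A+1+\|B-H\|,\qquad
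\mathit{score}(r)\geq L+A+\|B-H\|+u-j.
\]
Since $p$ beats $r$, we have $u\leq j$. Adding to $H$ one element of each
missed set gives a hitting set of size at most $h$.
\end{proofs}

\end{document}
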